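\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\Eb}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Reading the Parisi measure from a single random projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

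\begin{abstract}
Consider a disordered random vector whose norm concentrates and whose overlaps converge to an array satisfying the Ghirlanda--Guerra identities. We show that, in the large-system limit, the law of its projection on one random direction, in one sample of the disorder, almost surely determines the disorder-averaged overlap law, or Parisi measure. The inversion formula is explicit, and its error bound is uniform in the Parisi measure. In contrast, a fixed number of projections determines the overlap law of the projected sample itself if and only if the Parisi measure is supported on at most two points. As an application, the Parisi measure of a generic mixed $p$-spin model at zero field can be read from the distribution of the magnetization in one sample.
\end{abstract}

\section{Introduction}

Random low-dimensional images of a high-dimensional measure are studied in projection pursuit and geometric functional analysis \cite{DF84,vW97,DZ13,Ree17} and, as cavity fields, in spin glasses \cite{Tal10,Cha10}. Wee and Tatikonda \cite{WT23} connected the two subjects through the overlap.

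Let $\bx$ be a random vector in $\RR^N$ whose law $\av{\cdot}$ may depend on some disorder. Let $\bx^1,\bx^2,\dots$ be independent draws from $\av{\cdot}$, with overlaps $R_{\ell\ell'}=\bx^\ell\cdot\bx^{\ell'}/N$. Let $\Theta$ be an independent $N\times k$ matrix with iid $\cN(0,1/N)$ entries, where $k$ is fixed. The \emph{projection} and the \emph{sample overlap law} are the random probability measures
\[
\nu_N=\av{\delta_{\Theta^\top\bx}},\qquad P_N=\av{\delta_{R_{12}}}.
\]
It is shown in \cite{WT23} that if $R_{11}\simeq1$ and $R_{12}\simeq q$, then $\nu_N\simeq\cN(\Theta^\top\av{\bx},(1-q)I_k)$. The converse given there recovers the overlap from $\nu_N$ by averaging over $\Theta$.

We ask what can be recovered without averaging, from one $\Theta$ and one sample of the disorder. When the overlap does not concentrate, as in a spin glass at low temperature, there are two natural targets. One is $P_N$, which stays random as $N\to\infty$. The other is the limit $\zeta$ of its disorder average, which we call the Parisi measure. The first belongs to the sample being projected, while the second describes the whole ensemble. It is nevertheless the second that can be recovered.

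More precisely, assume thin-shell and the Ghirlanda--Guerra identities, take $k=1$, and let $M(z)=\int e^{zy}\,\nu(\ud y)$, where $\nu$ is the limit in law of $\nu_N$. We prove that for each real $t$,
\begin{equation}\label{eq:opening}
\lim_{L\to\infty}\frac1L\int_0^L\left|\frac{M(\lambda+it)}{M(\lambda)}\right|^2\ud\lambda=\int e^{-t^2(1-q)}\,\zeta(\ud q)\qquad\text{almost surely.}
\end{equation}
The right side is a Laplace transform, so it determines $\zeta$. Under these hypotheses and in this limit, our results can be summarized as follows.
\begin{center}
\emph{One projection of one sample determines the overlap law averaged over all samples.\\
It determines the overlap law of its own sample exactly when\\
replica symmetry is broken in at most one step.}
\end{center}

\paragraph{Organization.} Sections \ref{sec:results}--\ref{sec:notation} contain the statements, the ideas of the proofs, related work and the cited facts. Formula \eqref{eq:opening} is proved in Section \ref{sec:proof} and applied in Section \ref{sec:examples}. The sample overlap law is treated in Section \ref{sec:sample}. Two supplementary proofs are in the appendix.

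\subsection{Main results}\label{sec:results}

We normalize the thin-shell constant to $1$. At finite $N$, the symbol $\Eb$ averages over $\Theta$ and the disorder.

\begin{definition}
Let $\zeta$ be a probability measure on $[0,1]$. We say that $\mathrm H(\zeta)$ holds if, under $\Eb\av{\cdot}$ and as $N\to\infty$, we have $R_{11}\to1$ in probability, the law of $R_{12}$ converges to $\zeta$, and
\begin{equation}\label{eq:GG}
\Eb\av{\phi\,\psi(R_{1,n+1})}-\frac1n\Eb\av{\phi}\Eb\av{\psi(R_{12})}-\frac1n\sum_{\ell=2}^n\Eb\av{\phi\,\psi(R_{1\ell})}\longrightarrow0
\end{equation}
for all $n\ge2$ and all bounded continuous $\psi$ and $\phi=\phi((R_{\ell\ell'})_{\ell,\ell'\le n})$.
\end{definition}

The relations \eqref{eq:GG} are the Ghirlanda--Guerra identities \cite{GG98}. They are automatic when $\zeta=\delta_q$, so $\mathrm H(\zeta)$ includes the setting of \cite{WT23}. Low-temperature examples are given in Section \ref{sec:examples}.

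Under $\mathrm H(\zeta)$ the overlaps converge in law to the \emph{Ruelle array} $R$ with parameter $\zeta$ (Section \ref{sec:notation}). Hence $(\Theta^\top\bx^\ell)_{\ell\ge1}$ converges, jointly with the overlaps, to a sequence $(y^\ell)_{\ell\ge1}$ that, given $R$, is centered Gaussian with covariance $R\otimes I_k$. By exchangeability the limits
\begin{equation}\label{eq:limits}
\nu=\lim_{n\to\infty}\frac1n\sum_{\ell\le n}\delta_{y^\ell},\qquad
P=\lim_{n\to\infty}\binom n2^{-1}\sum_{\ell<\ell'\le n}\delta_{R_{\ell\ell'}}
\end{equation}
exist almost surely, and $\Eb P=\zeta$. Mixed moments of integrals against $\nu_N$ and $P_N$ involve finitely many replicas, so $(\nu_N,P_N)\to(\nu,P)$ in law.

For a probability measure $\mu$ on $\RR$ with all exponential moments, put $M_\mu(z)=\int e^{zy}\mu(\ud y)$. For $t\in\RR$, define
\[
F_\lambda(\mu)=\left|\frac{M_\mu(\lambda+it)}{M_\mu(\lambda)}\right|^2\in[0,1],\qquad
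S_L(\mu;t)=\frac1L\int_0^LF_\lambda(\mu)\,\ud\lambda,\qquad
f_\zeta(t)=\int e^{-t^2(1-q)}\zeta(\ud q).
\]

\begin{theorem}\label{thm:main}
Let $k=1$, let $\zeta$ be any probability measure on $[0,1]$, and let $\nu$ be the limiting projection \eqref{eq:limits}.
\begin{enumerate}
\item There is a universal constant $C$ such that, for all $t\in\RR$ and $L\ge2$,
\begin{equation}\label{eq:rate}
\Eb\big[(S_L(\nu;t)-f_\zeta(t))^2\big]\le C(1+t^2)\frac{(\log L)^{3/2}}{L}.
\end{equation}
\item For each $t$, we have $S_L(\nu;t)\to f_\zeta(t)$ almost surely. There is a measurable map $\Psi$, the same for all $\zeta$, such that $\Psi(\nu)=\zeta$ almost surely.
\end{enumerate}
\end{theorem}

Thus different Parisi measures give mutually singular laws for $\nu$. For $k>1$ one applies the theorem to the first coordinate. If $\mu$ is Gaussian with variance $v$, then $S_L(\mu;t)=e^{-t^2v}$. So under $\mathrm H(\zeta)$ the overlap concentrates as soon as $\nu$ is Gaussian with positive probability.

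The formula also gives an estimator based on finitely many observations.

\begin{corollary}\label{cor:finite}
Assume $\mathrm H(\zeta)$ and let $k=1$. Let $\widehat\nu_{N,n}$ be the empirical measure of $\Theta^\top\bx^1,\dots,\Theta^\top\bx^n$, and let $L_n=\frac14\sqrt{\log n}$. For all $n\ge3$ and $t\in\RR$,
\[
\lim_{N\to\infty}\Eb\av{(S_{L_n}(\widehat\nu_{N,n};t)-f_\zeta(t))^2}\le C(1+t^2)\frac{(\log\log n)^{3/2}}{\sqrt{\log n}}.
\]
\end{corollary}

This estimator uses only $n$ real numbers. It requires no knowledge of $\Theta$, the disorder, or the model. We do not claim that the rates above are optimal.

A measure that is symmetric under $\bx\mapsto-\bx$ has a symmetric overlap law, so it fails $\mathrm H(\zeta)$ unless $\zeta=\delta_0$. The following variant allows for this symmetry, without a uniform rate.

\begin{proposition}\label{prop:sym}
Let $k=1$ and $0\in\supp\zeta$. Suppose that the overlaps converge in law to $(\epsilon_\ell\epsilon_{\ell'}R_{\ell\ell'})$, where $R$ is the Ruelle array with parameter $\zeta$ and the $\epsilon_\ell$ are iid uniform signs independent of $R$. Then the limiting projection $\nu^{\rm sym}$ satisfies $S_L(\nu^{\rm sym};t)\to f_\zeta(t)$ in $L_2$ as $L\to\infty$, for every $t$.
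\end{proposition}

The second theorem says exactly when the sample's own overlap law can be recovered. It needs no regularity assumption on $\zeta$.

\begin{theorem}\label{thm:sample}
Fix $k\ge1$ and a probability measure $\zeta$ on $[0,1]$, and let $(\nu,P)$ be as in \eqref{eq:limits}.
\begin{enumerate}
\item If $\supp\zeta$ has at most two points, then $P$ is almost surely a measurable function of $\nu$.
\item If $\supp\zeta$ has at least three points, then even the mean $\overline q=\int q\,P(\ud q)$ is not such a function. That is, $\Eb\Var(\overline q\mid\nu)>0$.
\end{enumerate}
\end{theorem}

\subsection{Outline of proofs}

Gaussian integration gives $\Eb F_0(\nu)=\Eb\cos(t(y^1-y^2))=f_\zeta(t)$. Many independent copies of $\nu$ would therefore determine $\zeta$. We produce nearly independent copies from a single $\nu$ by exponential tilting. The quantity $F_\lambda(\nu)$ is $F_0$ evaluated at the normalization of $e^{\lambda y}\nu(\ud y)$. A known invariance says that this tilted measure has the law of $\nu$, up to a translation. Our task is to show that distant tilts decorrelate.

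We represent $y$ as the endpoint of a Brownian path running down a Ruelle cascade, and cut the cascade at a level $s$. Two quantities control the cut:
\begin{equation}\label{eq:AB}
A(s)=\int_0^s\zeta[0,u]\,\ud u,\qquad B(s)=\int_0^s\zeta[0,u]^2\,\ud u.
\end{equation}
The part of the cascade before $s$ contributes $O(t^2A(s))$ to the covariance of $F_\lambda$ and $F_{\lambda'}$. Given that part, the subtrees after $s$ form a Poisson process. Tilts at distance $\Delta$ put their weight on different points of this process, up to an error $O(e^{-\Delta^2B(s)/16})$. Since $A\le\sqrt B$, choosing $B(s)$ of order $\Delta^{-2}\log\Delta$ makes both terms small, uniformly in $\zeta$.

For Theorem \ref{thm:sample}, we detach one subtree and reattach it at a point of the cascade that is resampled given the value of its field. This leaves $\nu$ unchanged but alters the overlaps. We must show that the new point can differ from the old one. This holds for almost every admissible level of the cut, by a Marstrand-type projection argument.

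\subsection{Further background}

\paragraph{Relation to other results.}
\begin{itemize}
\item Converses to the Gaussian projection theorem were given in \cite{DZ13} for zero overlap and in \cite{WT23} for a constant overlap. Their proofs use the characteristic function of two replicas, averaged over $\Theta$, as in the identity $\Eb F_0(\nu)=f_\zeta(t)$. Theorem \ref{thm:main} removes that average and the disorder average, for arbitrary $\zeta$, at the price of assuming \eqref{eq:GG}. Some such assumption is needed (Example \ref{ex:two}).

\item Le Doussal, M\"uller and Wiese \cite{LMW12} used the replica method to compute disorder-averaged cumulants of the magnetization under fields of order $N^{-1/2}$. At zero temperature they found that the density of its jumps is a Gaussian transform of the Parisi order parameter. This is the closest precursor of \eqref{eq:opening} known to us. The idea of measuring $\zeta$ through responses appears in \cite{FMPP98}. Replacing the disorder average by an average at fixed disorder is central to the metastate approach \cite{NS03}.

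\item The whole limiting Gibbs measure determines $\zeta$, through the tail exponents of its Poisson--Dirichlet cluster weights. That procedure needs the overlaps. By Theorem \ref{thm:sample}, a projection does not in general supply them.
\end{itemize}

\paragraph{Comparison to existing proof techniques.} Invariance under tilting is a form of stochastic stability \cite{AC98}. For cascades it is due to Bolthausen and Sznitman \cite{BS98}; see also \cite{AA09} and, for the version that includes the shifted field, \cite{Pan12}. Passing to limits through empirical measures follows \cite[Lemma 2.1]{AC13}. The new ingredients are the uniform decorrelation bound of Proposition \ref{prop:cov} and the resampling argument of Section \ref{sec:sample}.

\subsection{Notation and cited results}\label{sec:notation}

The letter $C$ denotes a universal constant, and $\|\cdot\|_2$ is the $L_2$ norm of a random variable. We use the following four facts.

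\begin{enumerate}
\item[(F1)] \cite{Pan13a}, \cite[Chapter 2]{Pan13b}. For each probability measure $\zeta$ on $[0,1]$, there is a unique law of a jointly exchangeable, positive semidefinite array $R$ with unit diagonal that has $R_{12}\sim\zeta$ and makes the left side of \eqref{eq:GG} vanish. This is the Ruelle array. Its law is weakly continuous in $\zeta$. For finitely supported $\zeta$ it is generated by a Ruelle cascade \cite{Rue87}. Its off-diagonal entries can be written as $\sigma_\ell\cdot\sigma_{\ell'}$, where the $\sigma_\ell$ are iid from a random measure $G$ on the sphere of squared radius $\max\supp\zeta$ in a separable Hilbert space.

\item[(F2)] \cite{BS98,Pit99}. One may take $R_{\ell\ell'}=\zeta^{-1}(e^{-\tau_{\ell\ell'}})$ for $\ell\ne\ell'$. Here $\zeta^{-1}$ is the quantile function, and $\tau_{\ell\ell'}$ is the time at which $\ell$ and $\ell'$ merge in the Bolthausen--Sznitman coalescent. At time $-\log m$, with $0<m<1$, there are infinitely many blocks, whose frequencies are positive and sum to one. The block containing $1$ has frequency $\mathrm{Beta}(1-m,m)$. Afterwards the blocks, ordered by least element, merge as an independent copy of the coalescent.

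\item[(F3)] (Mapping theorem.) Let $(u_i,\xi_i)$ be a Poisson process with intensity $mu^{-1-m}\ud u\otimes\mu$, and let $\varphi>0$ satisfy $\int\varphi^m\ud\mu<\infty$. Then $(u_i\varphi(\xi_i),\xi_i)$ is Poisson with intensity $mu^{-1-m}\ud u\otimes\varphi^m\mu$.

\item[(F4)] Let $f,g$ be bounded functions of a Poisson process with $\sigma$-finite intensity $\Lambda$. Let $\nabla_zf$ be the change in $f$ when the point $z$ is added. Then
\[
|\Cov(f,g)|\le\int\|\nabla_zf\|_2\,\|\nabla_zg\|_2\,\Lambda(\ud z).
\]
This follows by Cauchy--Schwarz from the Fock space identity \cite[Theorem 18.6]{LP18}.
\end{enumerate}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Throughout this section $k=1$ and $t$ is fixed. There are three steps.
\begin{enumerate}
\item Reduce to finite cascades and record their invariance under tilting (Lemmas \ref{lem:sampling} and \ref{lem:inv}).
\item Bound the contributions to the covariance from the two sides of a cut (Lemmas \ref{lem:before} and \ref{lem:after}).
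\item Choose the cut and integrate over the tilts.
\end{enumerate}

\subsection{Finite cascades and their tilts}

The first lemma is proved in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:sampling}
Let $\mu$ be a random probability measure on $\RR$, and let $\widehat\mu_n$ be the empirical measure of $n$ conditionally iid draws $y^1,\dots,y^n$ from it. If $\Eb e^{a(y^1-y^2)}\le e^{2a^2}$ for all real $a$, then
\[
\Eb\big[(F_\lambda(\widehat\mu_n)-F_\lambda(\mu))^2\big]\le16e^{8\lambda^2}/n .
\]
\end{lemma}

The hypothesis holds whenever $(y^\ell)$ is a mixture of centered Gaussian sequences with unit variances. Also, $F_\lambda(\widehat\mu_n)$ is a bounded continuous function of $y^1,\dots,y^n$. By the lemma and (F1),
\begin{equation}\label{eq:cont}
\Eb F_\lambda(\nu)\ \text{ and }\ \Eb[F_\lambda(\nu)F_{\lambda'}(\nu)]\ \text{ are weakly continuous in }\zeta .
\end{equation}
Until Section \ref{sec:conclusion} we therefore assume that $\zeta$ has finite support $0=q_0<q_1<\dots<q_r=1$. Such measures are weakly dense. Put $m_j=\zeta[0,q_{j-1}]$, so that $0<m_1<\dots<m_r<1$.

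The cascade is a rooted tree of depth $r$. The children of each vertex at depth $j-1$ are indexed by the points $u$ of an independent Poisson process with intensity $m_ju^{-1-m_j}\ud u$. The weight $w_\gamma$ of a vertex is the product of these points along its ancestral line, and the root has weight $1$. Each vertex at depth $j\ge1$ also carries an independent Brownian piece on $[q_{j-1},q_j]$. Concatenating the pieces along the ancestral line of $\gamma$ gives a path $\omega_\gamma$ on $[0,q_j]$.

Write $\av{\cdot}_\lambda$ for the average over independent paths $\omega^1,\omega^2,\dots$, each equal to $\omega_\alpha$ for a leaf $\alpha$ chosen with probability proportional to $w_\alpha e^{\lambda\omega_\alpha(1)}$. Under $\Eb\av{\cdot}_0$ the times at which the paths separate form the Ruelle array. Hence
\[
\nu=\av{\delta_{\omega(1)}}_0,\qquad F_\lambda:=F_\lambda(\nu)=\av{\cos\big(t(\omega^1(1)-\omega^2(1))\big)}_\lambda .
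\]

Fix a cut $s\in[0,1)$. Let $j$ satisfy $q_{j-1}\le s<q_j$, and write $m=m_j$. Let $\cF$ be generated by the weights and pieces at depths less than $j$. For $\gamma$ at depth $j-1$, let $\mathbb W_\gamma$ be the law on $C[0,s]$ of the path that follows $\omega_\gamma$ until $q_{j-1}$ and then moves as a Brownian motion. Define the $\cF$-measurable measures
\[
X=\sum_{|\gamma|=j-1}w_\gamma^m\,\mathbb W_\gamma,\qquad
X_\lambda(\ud\omega)=\frac{e^{m\lambda\omega(s)}X(\ud\omega)}{\int e^{m\lambda\omega(s)}\ud X}.
\]
The mass of $X$ is finite, because it is the total weight of a cascade with parameters $m_i/m<1$, $i<j$. The proof below shows that the denominator is finite as well.

\begin{lemma}[Invariance]\label{lem:inv}
The images of $\av{\cdot}_\lambda$ and of $X_\lambda$ under $\omega\mapsto\omega-\lambda A$ are random measures whose laws do not depend on $\lambda$. In particular $\Eb F_\lambda=f_\zeta(t)$, and $\omega-\lambda A$ is a standard Brownian motion under both $\Eb\av{\cdot}_\lambda$ and $\Eb X_\lambda$.
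\end{lemma}

\begin{proof}
Consider a vertex at depth $i$ whose piece has total increment $b$. Multiply its Poisson point by
\[
\varphi=\exp\big(\lambda b-\tfrac12\lambda^2m_i(q_i-q_{i-1})\big),
\]
and subtract the drift $\lambda m_i$ from its piece. The function $\varphi^{m_i}$ is the Cameron--Martin density of this drift. By (F3) and induction from the leaves, doing this at every vertex preserves the law of the cascade, up to relabeling children.

The new path of $\gamma$ is $\omega_\gamma-\lambda A$. Its new weight is $w_\gamma e^{\lambda\omega_\gamma(q_{|\gamma|})}$ times a constant that depends only on the depth. So the image of $\av{\cdot}_\lambda$ is the measure $\av{\cdot}_0$ of the new cascade. Next, tilting $\mathbb W_\gamma$ by $e^{m\lambda(\omega(s)-\omega(q_{j-1}))}$ multiplies its mass by a constant and adds the drift $\lambda m$ on $[q_{j-1},s]$. So the image of $X_\lambda$ is the measure $X_0$ of the new cascade.

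The remaining assertions reduce to $\lambda=0$, where they hold because the pieces are independent of the weights.
\end{proof}

It follows that the statistic $U(\omega)=\int_0^s\zeta[0,u]\,\ud\omega(u)$, a finite combination of increments, satisfies
\begin{equation}\label{eq:U}
U\sim\cN(\lambda B(s),B(s))\quad\text{under both }\Eb\av{\cdot}_\lambda\text{ and }\Eb X_\lambda .
\end{equation}

\subsection{Decorrelation of distant tilts}

Describe each vertex at depth $j$ by a triple $z=(w,\omega,D)$. Here $w$ is its weight, $\omega$ is its path restricted to $[0,s]$, and
\[
D=\sum_{\alpha}\frac{w_\alpha}{w}\,\delta_{\omega_\alpha(1)-\omega(s)},
\]
where the sum is over the leaves descending from it. Given $\cF$, these triples form a Poisson process with intensity
\[
\Lambda=mw^{-1-m}\ud w\otimes X\otimes Q .
\]
The law $Q$ of $D$ is deterministic and invariant under reflection of $\RR$. Write $M_D$ for the moment generating function of $D$. Under $Q$ and for real $\lambda$, the variable $M_D(\lambda)$ is a lognormal variable times an independent positive $m_{j+1}$-stable variable, the latter being absent if $j=r$. Hence $\int M_D(\lambda)^m\ud Q<\infty$. Define
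\[
a_\lambda(z)=we^{\lambda\omega(s)}M_D(\lambda),\qquad
d_\lambda(z)=\frac{M_D(\lambda+it)}{M_D(\lambda)},\qquad Z_\lambda=\sum_za_\lambda(z).
\]
Then $|d_\lambda|\le1$. We compare
\begin{equation}\label{eq:F}
F_\lambda=\Big|\frac1{Z_\lambda}\sum_za_\lambda\,e^{it\omega(s)}d_\lambda\Big|^2
\qquad\text{with}\qquad
F^\circ_\lambda:=\Big|\frac1{Z_\lambda}\sum_za_\lambda\,d_\lambda\Big|^2 .
\end{equation}
By (F3), given $\cF$, the pairs $(a_\lambda,d_\lambda)$ form a Poisson process with intensity
\begin{equation}\label{eq:pairs}
\kappa_\lambda\,ma^{-1-m}\ud a\otimes Q_\lambda,\qquad
\kappa_\lambda=\int e^{m\lambda\omega(s)}\ud X\int M_D(\lambda)^m\ud Q .
\end{equation}
Here $Q_\lambda$ is the law of $d_\lambda$ under $Q$ reweighted by $M_D(\lambda)^m$. It is deterministic.

\begin{lemma}[Before the cut]\label{lem:before}
The variable $F^\circ_\lambda$ is independent of $\cF$, and $\|F_\lambda-F^\circ_\lambda\|_2^2\le2t^2A(s)$. Hence $\Var(\Eb[F_\lambda\mid\cF])\le2t^2A(s)$.
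\end{lemma}

\begin{proof}
The intensity \eqref{eq:pairs} depends on $\cF$ only through $\kappa_\lambda$. This factor is removed by dividing every $a_\lambda$ by $\kappa_\lambda^{1/m}$, which does not change $F^\circ_\lambda$. This proves independence.

The variable $F^\circ_\lambda$ is obtained from $\av{\cos(t(\omega^1(1)-\omega^2(1)))}_\lambda$ on replacing each $\omega^\ell(1)$ by $\omega^\ell(1)-\omega^\ell(s)$. By Jensen's inequality and Lemma \ref{lem:inv},
\begin{equation}\label{eq:erase}
\|F_\lambda-F^\circ_\lambda\|_2^2\le t^2\,\Eb\av{(\omega^1(s)-\omega^2(s))^2}_\lambda=2t^2\int(s-q)_+\,\zeta(\ud q)=2t^2A(s).
\end{equation}
The last assertion follows because $\Eb[F^\circ_\lambda\mid\cF]$ is constant.
\end{proof}

\begin{lemma}[After the cut]\label{lem:after}
For all real $\lambda,\lambda'$,
\[
\Eb\,|\Cov(F_\lambda,F_{\lambda'}\mid\cF)|\le128\exp\big(-(\lambda-\lambda')^2B(s)/16\big).
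\]
\end{lemma}

\begin{proof}
We first work conditionally on $\cF$. By \eqref{eq:F}, $F_\lambda$ is the squared modulus of a weighted average of points in the unit disc. Therefore
\begin{equation}\label{eq:addone}
|\nabla_zF_\lambda|\le4\min\{1,a_\lambda(z)/Z_\lambda\}\le4\min\{1,(a_\lambda(z)/Z_\lambda)^m\}.
\end{equation}
By \eqref{eq:pairs}, $\Eb[e^{-\theta Z_\lambda}\mid\cF]=\exp(-\Gamma(1-m)\kappa_\lambda\theta^m)$. Integrating against $\theta^{2m-1}\ud\theta/\Gamma(2m)$ gives
\[
\Eb[Z_\lambda^{-2m}\mid\cF]=\frac{2}{\Gamma(1+2m)\,\Gamma(1-m)^2\,\kappa_\lambda^2}\le\frac4{\kappa_\lambda^2}.
\]
Let $p_\lambda(\omega,D)=e^{m\lambda\omega(s)}M_D(\lambda)^m/\kappa_\lambda$. This is a probability density with respect to $X\otimes Q$. The last two displays show that the conditional $L_2$ norm of the right side of \eqref{eq:addone} is at most $4\min\{1,2w^mp_\lambda\}$.

Apply (F4) and substitute $v=w^m$. Using $\min\{1,a\}\min\{1,b\}\le\min\{1,ab\}$ and $\int_0^\infty\min\{1,b^2v^2\}v^{-2}\ud v=2b$, we obtain
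\begin{align*}
|\Cov(F_\lambda,F_{\lambda'}\mid\cF)|
&\le16\int\!\!\int_0^\infty\min\{1,4v^2p_\lambda p_{\lambda'}\}\,\frac{\ud v}{v^2}\;\ud(X\otimes Q)\\
&=64\int\sqrt{p_\lambda p_{\lambda'}}\;\ud(X\otimes Q)
\;\le\;64\Big(\sqrt{X_\lambda(E)}+\sqrt{X_{\lambda'}(E^c)}\Big)
\end{align*}
for every measurable set $E$ of paths. The last step is Cauchy--Schwarz on $E$ and on $E^c$.

Suppose $\lambda\le\lambda'$ and $B(s)>0$, since the lemma is trivial when $B(s)=0$. Take $E=\{U>(\lambda+\lambda')B(s)/2\}$. By \eqref{eq:U}, both $\Eb X_\lambda(E)$ and $\Eb X_{\lambda'}(E^c)$ are at most $\exp(-(\lambda-\lambda')^2B(s)/8)$. Jensen's inequality finishes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:finite}}\label{sec:conclusion}

\begin{proposition}\label{prop:cov}
For every probability measure $\zeta$ on $[0,1]$ and every real $\lambda$, we have $\Eb F_\lambda(\nu)=f_\zeta(t)$. If $\Delta=|\lambda-\lambda'|\ge2$, then
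\[
|\Cov(F_\lambda(\nu),F_{\lambda'}(\nu))|\le\frac{8t^2\sqrt{\log\Delta}+128}{\Delta}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:cont} it suffices to treat the finite cascades above. The mean is given by Lemma \ref{lem:inv}. Put $b=16\Delta^{-2}\log\Delta$, and note that $A\le\sqrt B$ on $[0,1]$ by Cauchy--Schwarz.

If $B(1)>b$, choose $s<1$ with $B(s)=b$. The law of total covariance and Lemmas \ref{lem:before} and \ref{lem:after} bound the covariance by $2t^2\sqrt b+128/\Delta$, as claimed. If $B(1)\le b$, use the computation \eqref{eq:erase} with $s=1$ and $F^\circ_\lambda=1$. It gives $\Var F_\lambda\le2t^2A(1)\le2t^2\sqrt b$, and likewise for $\lambda'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $0\le F_\lambda\le1$, Proposition \ref{prop:cov} gives
\[
\Eb\big[(S_L(\nu;t)-f_\zeta(t))^2\big]\le\frac2L\Big(2+\int_2^L\frac{8t^2\sqrt{\log\Delta}+128}{\Delta}\,\ud\Delta\Big),
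\]
which implies \eqref{eq:rate}. The bound is summable along $L=n^2$, so $S_{n^2}\to f_\zeta(t)$ almost surely. For $n^2\le L\le(n+1)^2$ we have $|S_L-S_{n^2}|\le C/n$, so the full limit exists.

The numbers $f_\zeta(\sqrt i)$, $i=1,2,\dots$, are the moments of the bounded variable $e^{q-1}$ under $\zeta$. Thus $\zeta\mapsto(f_\zeta(\sqrt i))_{i\ge1}$ is a continuous injection of a compact space, and it has a continuous inverse on its range. Define $\Psi(\mu)$ by applying this inverse to $(\limsup_nS_n(\mu;\sqrt i))_{i\ge1}$, and set $\Psi(\mu)=\delta_0$ where this is undefined.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
The estimator is a bounded continuous function of the $n$ draws. So the limit in $N$ equals $\Eb[(S_{L_n}(\widehat\nu_n;t)-f_\zeta(t))^2]$, where $\widehat\nu_n$ is the empirical measure of $y^1,\dots,y^n$. By Lemma \ref{lem:sampling}, $\|S_{L_n}(\widehat\nu_n;t)-S_{L_n}(\nu;t)\|_2^2\le16/\sqrt n$. Now apply \eqref{eq:rate}. The finitely many $n$ with $L_n<2$ are covered by enlarging $C$.
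\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[One cavity field at any temperature]\label{ex:cavity}
Let $\av{\cdot}$ be the Gibbs measure on $\{\pm1\}^N$ with weights proportional to $\exp(H_N(\bx)+h\sum_ix_i)$, where
\[
H_N(\bx)=\sum_{p\ge2}\frac{\beta_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p\le N}g_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad\sum_p2^p\beta_p^2<\infty,
\]
and the $g$'s are iid standard Gaussian. Call the model \emph{generic} if the constants and the monomials $q^p$ with $\beta_p\ne0$ span a dense subspace of $C[-1,1]$. A generic model satisfies $\mathrm H(\zeta)$, where $\zeta$ is the minimizer in the Parisi formula \cite[Section 3.7]{Pan13b}. By Corollary \ref{cor:finite}, repeated observations of one cavity field $\Theta^\top\bx$ in one sample recover this minimizer, as $N\to\infty$ and then $n\to\infty$.

For the Sherrington--Kirkpatrick model, a standard perturbation that does not change the limiting free energy enforces \eqref{eq:GG} \cite[Chapter 3]{Pan13b}. Our results then apply to the perturbed model along any subsequence on which the overlap law converges.
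\end{example}

\begin{example}[The magnetization of one sample]
Take a generic model with $h=0$, and let
\[
\mathcal Z_N(z)=\sum_{\bx}\exp\Big(H_N(\bx)+\frac z{\sqrt N}\sum_ix_i\Big).
\]
Then for all $t\in\RR$ and $L\ge2$,
\begin{equation}\label{eq:mag}
\limsup_{N\to\infty}\Eb\left[\Big(\frac1L\int_0^L\Big|\frac{\mathcal Z_N(\lambda+it)}{\mathcal Z_N(\lambda)}\Big|^2\ud\lambda-f_\zeta(t)\Big)^2\right]\le C(1+t^2)\frac{(\log L)^{3/2}}L .
\end{equation}

To prove this, note that flipping any fixed set of spins preserves the law of $H_N$. We may therefore replace the magnetization by $y_N=N^{-1/2}\sum_i\epsilon_ix_i$, where the $\epsilon_i$ are independent uniform signs. Given the replicas, the characteristic function of $(y_N^1,\dots,y_N^n)$ is
\[
\prod_{i\le N}\cos\Big(N^{-1/2}\sum_\ell t_\ell x_i^\ell\Big)=\exp\Big(-\frac12\sum_{\ell,\ell'}t_\ell t_{\ell'}R_{\ell\ell'}\Big)+O(1/N).
\]
So $(y_N^\ell)$ has the same limit $(y^\ell)$ as before. The bound $\cosh a\le e^{a^2/2}$ verifies the hypothesis of Lemma \ref{lem:sampling} for every $N$. By that lemma we may pass to $n$ draws, let $N\to\infty$, and then let $n\to\infty$. The left side of \eqref{eq:mag} is thus equal to the left side of \eqref{eq:rate}.
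\end{example}

\begin{example}[Thin-shell alone is not enough]\label{ex:two}
Let $\bx$ be uniform on two points of norm $\sqrt N$ with overlap $a\in(0,1)$. For $k=1$ its projection is $\frac12(\delta_{g_1}+\delta_{g_2})$, where $g_1,g_2$ are standard Gaussians with correlation $a$. The laws of these random measures are equivalent for all $a$. So one projection does not determine the overlap law $\frac12(\delta_a+\delta_1)$.
\end{example}

\section{Proof of Theorem \ref{thm:sample}}\label{sec:sample}

If $\zeta=\delta_q$, then $P=\delta_q$. If $\supp\zeta=\{q_0,q_1\}$ with $q_0<q_1$, the cascade has one level, with normalized weights $v_\alpha$, and
\[
\nu=\sum_\alpha v_\alpha\,\cN(h_\alpha,(1-q_1)I_k),\qquad
P=\Big(1-\sum_\alpha v_\alpha^2\Big)\delta_{q_0}+\Big(\sum_\alpha v_\alpha^2\Big)\delta_{q_1}.
\]
The centers $h_\alpha$ are almost surely distinct. Dividing the characteristic function of $\nu$ by its Gaussian factor recovers $\sum v_\alpha\delta_{h_\alpha}$, and hence $P$. This proves part 1.

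From now on $\supp\zeta$ has at least three points. Choose $s\in(0,1)$ with at least two support points below it and at least one above it, such that
\begin{equation}\label{eq:goodcut}
\zeta\{s\}=0,\qquad\int_{[0,s)}\log\frac1{s-q}\,\zeta(\ud q)<\infty .
\end{equation}
This is possible because \eqref{eq:goodcut} holds for Lebesgue-almost every $s$, by Fubini's theorem. Let $\zeta'$ be $\zeta$ conditioned on $[0,s]$, and let $q'=\max\supp\zeta'\le s$.

Let $G$ be the random measure that (F1) associates with $\zeta'$, and let $\sigma_1,\sigma_2,\dots$ be iid from $G$. Let $W=(W_1,\dots,W_k)$ consist of independent isonormal Gaussian fields on the Hilbert space, in jointly measurable versions. Let the $\xi_\alpha$ be independent standard Gaussian vectors in $\RR^k$, and put
\[
h_\alpha=W(\sigma_\alpha)+\sqrt{s-q'}\,\xi_\alpha .
\]
Finally, draw $\widetilde\sigma_1$ from the conditional law of $\sigma_1$ given $(G,W,h_1)$, conditionally independently of everything else.

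\begin{lemma}\label{lem:resample}
We have $\PP(\widetilde\sigma_1\ne\sigma_1)>0$.
\end{lemma}

\begin{proof}
Suppose first that $q'<s$. The conditional law of $\sigma_1$ then has a strictly positive density with respect to $G$. Since $\zeta'\ne\delta_{q'}$, with positive probability $G$ is not a point mass. The claim follows.

Suppose now that $q'=s$, so that $h_1=W(\sigma_1)$. We first show that
\begin{equation}\label{eq:energy}
J:=\int\|\sigma_1-\sigma\|^{-(k+1)}\,G(\ud\sigma)<\infty\qquad\text{almost surely.}
\end{equation}
Let $V(\varepsilon)=G\{\sigma:\sigma_1\cdot\sigma>s-\varepsilon\}$ and $\delta=\delta(\varepsilon)=\zeta'(s-\varepsilon,s]>0$. If $\delta<1$, then by (F2) $V(\varepsilon)$ has density $\pi^{-1}\sin(\pi\delta)v^{\delta-1}(1-v)^{-\delta}$. Its mean is $\delta$, and its density is at most $2\delta/v$ on $(0,1/2]$. Hence
\[
\PP(V(\varepsilon)>a)\le2\delta(\varepsilon)\big(1+\log(1/a)\big),\qquad0<a<1,
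\]
and this bound is trivial if $\delta=1$. Take $\varepsilon_i=\exp(-2^i)$. By \eqref{eq:goodcut}, $\sum_i2^i\delta(\varepsilon_i)<\infty$. The Borel--Cantelli lemma gives $V(\varepsilon_i)\le\varepsilon_{i+1}^{k+1}$ for all large $i$. In particular $G\{\sigma_1\}=0$. Since $\|\sigma_1-\sigma\|^2=2(s-\sigma_1\cdot\sigma)$, for large $i$ the shell $\varepsilon_{i+1}\le s-\sigma_1\cdot\sigma<\varepsilon_i$ contributes at most $\varepsilon_{i+1}^{(k+1)/2}$ to $J$. This proves \eqref{eq:energy}.

Add one more independent field $W_{k+1}$, and let $\mu$ be the image of $G$ under $W^+=(W,W_{k+1})$. We use the standard density argument for projections \cite[Chapter 9]{Mat95}. Given two points $\sigma_1$ and $\sigma$, the vector $W^+(\sigma_1)-W^+(\sigma)$ is Gaussian with covariance $\|\sigma_1-\sigma\|^2I_{k+1}$. By Fatou's lemma,
\[
\Eb\Big[\liminf_{\eta\downarrow0}\eta^{-(k+1)}\mu\{y:\|y-W^+(\sigma_1)\|\le\eta\}\;\Big|\;G,\sigma_1\Big]\le C_kJ<\infty,
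\]
where $C_k$ depends only on $k$. So almost surely $\mu$ has finite lower density at $\mu$-almost every point. By \cite[Theorem 2.12]{Mat95}, such a measure is absolutely continuous on $\RR^{k+1}$.

If $\widetilde\sigma_1=\sigma_1$ almost surely, then $\sigma_1$ is almost surely a measurable function of $(G,W,W(\sigma_1))$. Given $(G,W^+)$, the last coordinate of $W^+(\sigma_1)$ is then a measurable function of the first $k$. So $\mu$ is carried by a graph, which has Lebesgue measure zero. This is a contradiction.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem \ref{thm:sample}]
Run the coalescent of (F2) until time $-\log\zeta[0,s]$, independently of the objects above. Let $\alpha(\ell)$ be the label of the block containing $\ell$, and let $v_\alpha>0$ be the block frequencies. This part of the coalescent determines the array $T=((R_{\ell\ell'}-s)_+)$. The array $T$ is positive semidefinite, because it equals $\int_s^1\mathbf 1\{R_{\ell\ell'}>u\}\,\ud u$ and each integrand is the indicator of an equivalence relation.

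By (F2), the overlaps between distinct blocks form an independent Ruelle array with parameter $\zeta'$. We may therefore take them to be $\sigma_\alpha\cdot\sigma_\beta$. Given the stopped coalescent, let $(z^\ell)$ be centered Gaussian with covariance $T\otimes I_k$, independent of the rest. Then $y^\ell=h_{\alpha(\ell)}+z^\ell$ is centered Gaussian with covariance $R\otimes I_k$ given $R$, so it realizes \eqref{eq:limits}.

In this realization $\nu$ depends only on $(h_\alpha)$, $(z^\ell)$ and the stopped coalescent. On the other hand,
\[
\overline q=\sum_{\alpha\ne\beta}v_\alpha v_\beta\,\sigma_\alpha\cdot\sigma_\beta+(\text{a function of the stopped coalescent}).
\]
Replace $\sigma_1$ by $\widetilde\sigma_1$, keeping $G$, $W$, all the $h_\alpha$, the other $\sigma_\alpha$, the $z^\ell$ and the stopped coalescent. This preserves the joint law of these variables and leaves $\nu$ unchanged. If $\overline q$ were a function of $\nu$, it would be unchanged too, and so
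\[
\sum_{\alpha\ge2}v_\alpha\,(\sigma_1-\widetilde\sigma_1)\cdot\sigma_\alpha=0\qquad\text{almost surely.}
\]
Given $G$, $\sigma_1$, $\widetilde\sigma_1$, $(v_\alpha)$ and $(\sigma_\alpha)_{\alpha\ge3}$, the point $\sigma_2$ has law $G$. Since $v_2>0$, the continuous function $\sigma\mapsto(\sigma_1-\widetilde\sigma_1)\cdot\sigma$ is therefore constant on $\supp G$. Both $\sigma_1$ and $\widetilde\sigma_1$ lie in $\supp G$, and comparing the two values gives $\|\sigma_1-\widetilde\sigma_1\|^2=0$ almost surely. This contradicts Lemma \ref{lem:resample}.
\end{proof}

\appendix
\section{Supplementary proofs}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:sampling}}

Write $M$ and $\widehat M$ for the moment generating functions of $\mu$ and $\widehat\mu_n$. The hypothesis says that $\Eb[M(a)M(-a)]\le e^{2a^2}$, so $M$ is almost surely finite everywhere. Let $c=M(\lambda+it)/M(\lambda)$, and define $\widehat c$ likewise. Since $|\widehat c|\le1$,
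\[
|\widehat c-c|\le\frac{|\widehat M(\lambda+it)-M(\lambda+it)|+|\widehat M(\lambda)-M(\lambda)|}{M(\lambda)}.
\]
Given $\mu$, each term in the numerator has second moment at most $M(2\lambda)/n$. Also $\big||\widehat c|^2-|c|^2\big|\le2|\widehat c-c|$, and $M(\lambda)^{-2}\le M(-2\lambda)$ by Jensen's inequality. The mean square error is therefore at most $16\,\Eb[M(2\lambda)M(-2\lambda)]/n\le16e^{8\lambda^2}/n$. \qed

\subsection{Proof of Proposition \ref{prop:sym}}

The limiting draws are $\epsilon_\ell y^\ell$, so $\nu^{\rm sym}$ is the average of $\nu$ and its reflection. Write $F^{\rm sym}_\lambda=F_\lambda(\nu^{\rm sym})$. First take a finite cascade cut at $s\in(0,1)$, as in Section \ref{sec:proof}, and let $\lambda,\lambda'\ge0$. Then $F^{\rm sym}_\lambda$ is the squared modulus of
\begin{equation}\label{eq:symavg}
\frac1{Z_\lambda+Z_{-\lambda}}\Big(\sum_za_\lambda\,e^{it\omega(s)}d_\lambda+\sum_za_{-\lambda}\,e^{-it\omega(s)}\,\overline{d_{-\lambda}}\Big).
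\end{equation}

We make two changes to this weighted average. First, replace both phases $e^{\pm it\omega(s)}$ by $e^{it\lambda A(s)}$. By Lemma \ref{lem:inv}, the error is at most $2|t|\sqrt s$ in $L_2$. Second, keep only the points with $U>0$ in the first sum and those with $U\le0$ in the second, and renormalize. The discarded fraction of the weight is at most $\av{\mathbf 1_{U\le0}}_\lambda+\av{\mathbf 1_{U>0}}_{-\lambda}$. By \eqref{eq:U}, this adds an error of at most $4e^{-\lambda^2B(s)/4}$ in $L_2$.

Each Poisson point now occurs once. Since $Q$ is invariant under reflection, the retained pairs $(a_\lambda,d_\lambda)$ and $(a_{-\lambda},\overline{d_{-\lambda}})$ together form, given $\cF$, a Poisson process with intensity \eqref{eq:pairs}, with a different factor in place of $\kappa_\lambda$. So, given $\cF$, the squared modulus of the modified average has the law of $F^\circ_\lambda$. By Lemma \ref{lem:before}, its mean is within $|t|\sqrt{2s}$ of $f_\zeta(t)$. Thus
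\[
\big\|\Eb[F^{\rm sym}_\lambda\mid\cF]-f_\zeta(t)\big\|_2\le C\big(|t|\sqrt s+e^{-\lambda^2B(s)/4}\big).
\]

Next, \eqref{eq:symavg} gives $|\nabla_zF^{\rm sym}_\lambda|\le4\min\{1,a_\lambda/Z_\lambda\}+4\min\{1,a_{-\lambda}/Z_{-\lambda}\}$. Apply the proof of Lemma \ref{lem:after} to the four pairs $(\pm\lambda,\pm\lambda')$, each at distance at least $|\lambda-\lambda'|$. This yields
\[
\Eb\,|\Cov(F^{\rm sym}_\lambda,F^{\rm sym}_{\lambda'}\mid\cF)|\le512\,e^{-(\lambda-\lambda')^2B(s)/16}.
\]
With $\Delta=\min\{\lambda,\lambda',|\lambda-\lambda'|\}$, the last two displays give
\[
\big|\Eb[(F^{\rm sym}_\lambda-f_\zeta(t))(F^{\rm sym}_{\lambda'}-f_\zeta(t))]\big|\le C\big(t^2s+e^{-\Delta^2B(s)/16}\big).
\]
Both sides are weakly continuous in $\zeta$, the left side by Lemma \ref{lem:sampling} and (F1). So the bound holds for every $\zeta$. If $0\in\supp\zeta$, then $B(s)>0$ for all $s>0$. Averaging over $(\lambda,\lambda')\in[0,L]^2$ gives $\limsup_{L\to\infty}\|S_L(\nu^{\rm sym};t)-f_\zeta(t)\|_2^2\le Ct^2s$. Let $s\downarrow0$. \qed

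\end{document}
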